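# Locally Minimax Sparse Linear Bandit for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear contextual bandits admit regret that is logarithmic in the dimension $d$ and free of the number of arms under a growing list of sufficient conditions on the contexts. We identify a condition that is both necessary and sufficient. For each context distribution and parameter we define a *local information*, and give one algorithm that attains the regret this quantity prescribes, at every noise level and without knowing the distribution. A local lower bound holds for all algorithms, at three times the sparsity $s_0$. Up to a lower-order additive term, the bounds differ by a factor $O(s_0\log(dT)\log T)$ at fixed confidence, and only by $O(\log T)$ at high confidence with unit noise. The algorithm enumerates supports, and polynomial time is impossible. Unless NP = RP, no polynomial-time algorithm has regret $T^{1-\epsilon}$ on the distributions where ours has regret $\sqrt T$, and none has regret $T^{2/3-\epsilon}$ there even under the compatibility condition.

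## 1 Introduction

In a contextual bandit, a learner repeatedly sees a feature vector for each of $N$ arms, pulls one arm, and observes only its reward. A common model takes the mean reward to be linear in the features. In recommendation and mobile health, both $N$ and the dimension $d$ may exceed the horizon $T$, while only $s_0$ features affect the reward.

Sparsity alone does not make this problem tractable. When the arms are the $d$ coordinate vectors, a learner may have to try them all even if $s_0=1$. Regret that depends on $\log d$ and not on $N$ therefore requires something of the contexts.

Kim and Paik (2019) obtained regret $O(s_0\log(dT)\sqrt T)$ from a compatibility condition on the average context, with noise vanishing like $(\log T/T)^{1/4}$. With constant noise, a well-conditioned exploration design guarantees only $T^{2/3}$ (Hao et al., 2020). Later work reached $\sqrt T$ or better by assuming symmetry and balanced covariance (Oh et al., 2021; Ariu et al., 2022), anti-concentration (Chakraborty et al., 2023), or a margin together with compatibility of the optimal arm (Lee et al., 2025). Each condition comes with its own algorithm. Hao et al. (2022) pointed out the lack of lower bounds showing whether such conditions are fundamental.

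In this paper we ask what regret a given context distribution permits, and whether one algorithm can attain it for all distributions. We start from the observation of Kim and Paik that the contexts of unchosen arms are available to the learner. They use these contexts to repair the design matrix. We use them to decide which estimation errors matter. An error $v$ matters to the extent that the expected best reward $\mathbb E\max_i b_i^\top\theta$ curves in the direction $v$, and this curvature can be estimated without any rewards. The learner then needs only to collect information against the errors that matter.

Our contributions are the following.

- We propose the Screen-and-Explore Bandit and bound its regret at every instance by the local information. The contexts need only be bounded and i.i.d. over time (Theorem 4.1).
- We prove a matching local lower bound, valid even for algorithms that know the context distribution (Theorem 4.2). This gives a necessary and sufficient condition for each rate $T^\gamma$ (Corollary 4.3).
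- We show that the same algorithm has the known rates in $T$ under several existing conditions, and optimal rates in cases none of them covers (Corollary 4.4).
- We prove that exploiting the exact condition is NP-hard, even for learners that never output a sparse estimate (Theorem 5.1).

### 1.1 Related Work

The closest general theory is that of the decision-estimation coefficient (Foster et al., 2023). It determines the worst-case regret of a model class up to an estimation complexity, and could be applied to a known context distribution. Its contextual versions work one context at a time (Chen et al., 2024; Qin and Zhang, 2026). Our bounds are specific to the unknown distribution and the true parameter, and they extend to small noise and polylogarithmic regret.

The local information is a finite-time relative of the constant of Graves and Lai (1997). Algorithms attaining that constant have lower-order terms that depend on the minimum gap (Tirinzoni et al., 2020; Wagenmaker and Foster, 2023). The contextual result of the latter paper also assumes finitely many arms and a known context distribution. We give up the exact constant for bounds that are informative when $T\ll d$. Benchmarks of this local minimax type are familiar in estimation (Cai and Low, 2015).

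Several ingredients have precedents. Regret-aware experimental design is due to Wagenmaker et al. (2021), and Li et al. (2022) use policy-level designs for best-policy identification. Computing an allocation by online learning in a game against the alternatives follows Degenne et al. (2020). The best predicted reward among all arms also enters the sampler of Zhang (2022). Our hardness proof combines a set-cover encoding like that of Foster et al. (2016) with a pruning argument in the style of Mahaney (1982).

## 2 Settings and Assumptions

At time $t$ the learner sees $A(t)=\{b_1(t),\dots,b_N(t)\}\subset\mathbb R^d$, chooses $b(t)\in A(t)$, and observes $y(t)=b(t)^\top\beta+\eta(t)$. The regret after $T\ge2$ rounds is
$$R(T)=\sum_{t=1}^T\Big\{\max_{b\in A(t)}b^\top\beta-b(t)^\top\beta\Big\}.$$

**A1. Bounded norms.** For some norm $\|\cdot\|$, every context satisfies $|b^\top v|\le\|v\|$ for all $v$. The parameter $\beta$ lies in a known subset $\mathcal B$ of $\mathcal B(s_0)=\{\theta:\|\theta\|\le1,\ \|\theta\|_0\le s_0\}$.

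The usual choices are the $\ell_2$ norm when $\|b\|_2\le1$ and the $\ell_1$ norm when $\|b\|_\infty\le1$. Unless stated otherwise, $\mathcal B=\mathcal B(s_0)$.

**A2. IID contexts.** Each $A(t)$ is drawn independently of the past from an unknown distribution $\mathcal P_b$. Arms within a round may be arbitrarily dependent.

**A3. Sub-Gaussian error.** Given the past, $A(t)$ and $b(t)$, the error $\eta(t)$ is $\sigma$-sub-Gaussian for a known $\sigma\ge1/T$.

A *policy* $\pi$ maps each set $A$ to a distribution on $A$. We write $\mathbb E_\pi$ for expectation over $A\sim\mathcal P_b$ and $b\sim\pi(A)$. The letter $C$ denotes universal constants, and $\lesssim$ hides them.

## 3 Screen-and-Explore Bandit

Lasso-based analyses make the estimation error small in every direction. That may be impossible at low regret, and it is often unnecessary. Section 3.1 measures how much an error matters. Section 3.2 measures how cheaply the errors that matter can be excluded.

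### 3.1 Curvature of the optimal reward

For a set $A$, let $m(\theta)=\max_{b\in A}b^\top\theta$, and define the gap and the curvature
$$g_\theta(b)=m(\theta)-b^\top\theta,\qquad j_\theta(v)=m(\theta+v)+m(\theta-v)-2m(\theta).$$
Put $J_\theta(v)=\mathbb E\,j_\theta(v)$. The definitions give
$$g_{\theta+v}(b)+g_{\theta-v}(b)=j_\theta(v)+2g_\theta(b),\tag{1}$$
$$j_\theta(v)=\max_{b,b'\in A}\{(b-b')^\top v-g_\theta(b)-g_\theta(b')\}.\tag{2}$$
By (1), a learner who cannot distinguish $\theta+v$ from $\theta-v$ loses at least $J_\theta(v)/2$ per round under one of them. The function $j_\theta$ is convex, even, nonnegative and 2-Lipschitz, and it vanishes at $0$. In particular,
$$0\le j_\theta(v)\le2\|v\|,\qquad j_\theta(\lambda v)\le\lambda j_\theta(v)\quad(0\le\lambda\le1).\tag{3}$$

The next lemma lets us work at an estimate $\theta$ in place of $\beta$.

**Lemma 3.1.** *Let $e=j_\beta(2(\theta-\beta))$, and let $(\theta_1,\theta_2)$ be either ordering of $\beta$ and $\theta$. For all $b\in A$ and all $v$,*
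$$g_{\theta_1}(b)\le2g_{\theta_2}(b)+e,\qquad j_{\theta_1}(v)\le\tfrac12j_{\theta_2}(2v)+e.$$

### 3.2 Local information

Let $h(x)=\min\{x^2/\sigma^2,1\}$. It measures what one reward reveals about a shift $x$ in its mean. The possible errors form the set
$$\mathcal V=\{\lambda(\theta-\theta'):\theta,\theta'\in\mathcal B,\ 0\le\lambda\le128\}.$$
Its elements are $2s_0$-sparse and have norm at most $256$. The *local information* at precision $r>0$ is
$$I_\beta(r)=\sup_{\pi:\ \mathbb E_\pi g_\beta(b)\le r}\ \ \inf_{v\in\mathcal V:\ J_\beta(v)\ge r}\ \mathbb E_\pi h(b^\top v).\tag{4}$$
An empty infimum is $\infty$. If $I_\beta(r)$ is finite, then $I_\beta(r)\le1$ and $r\le512$.

Like a compatibility constant, (4) is a restricted eigenvalue. The Gram matrix is that of the best policy losing at most $r$ per round, and the restriction is to errors that can cost $r$ per round. We will see that about $1/I_\beta(r)$ rounds are needed to reach precision $r$. This suggests the regret
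$$\Psi_T(\beta,\ell)=\sup_{r>0}\ r\min\{T,\ \ell/I_\beta(r)\},$$
where $\ell$ plays the role of a confidence level.

### 3.3 Screen-and-Explore Bandit algorithm

Let $\Theta\subset\mathcal B$ be a $T^{-3}$-net of $\mathcal B$. Covering each support separately gives $|\Theta|\le(3dT^3)^{s_0}$. Set
$$L=\log(5T|\Theta|^2/\delta)\lesssim s_0\log(dT)+\log(1/\delta).$$

> **Algorithm 1: Screen-and-Explore Bandit**
>
> Input: $\mathcal B,\sigma,T,\delta$. Choose any $\theta\in\Theta$ and set $r=8$. Repeat the following phase until $T$ rounds are used.
>
> 1. **Screening.** For $\lceil256L/r\rceil$ rounds, pull an arm maximizing $b^\top\theta$. Let $\hat J(u)$ be the average of $j_\theta(64u)$ over these rounds. Set $U=\{u\in\Theta-\Theta:\hat J(u)>4r\}$.
> 2. **Exploration.** Set $H_u=0$ for $u\in U$. For $n=1,2,\dots$, while some $u\in U$ has $H_u\le16L$:
>    - compute the probability weights $w_u\propto e^{-H_u}$ on $U$;
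>    - pull an arm $b$ maximizing $\sum_uw_uh(b^\top u)-\frac{L}{rn}\,g_\theta(b)$;
>    - add $h(b^\top u)$ to each $H_u$.
> 3. **Estimation.** Replace $\theta$ by a least-squares estimate over $\Theta$ based on all rounds so far. Replace $r$ by $r/2$.

The algorithm never computes (4) and has no tuning parameter beyond its inputs. It takes time $N(dT)^{O(s_0)}$.

## 4 Regret analysis

**Theorem 4.1.** *Under A1–A3, for every $\mathcal P_b$, $\beta\in\mathcal B$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R(T)\le C\log T\,\{L+\Psi_T(\beta,L)\}.$$

**Theorem 4.2.** *Let the errors be $\mathcal N(0,\sigma^2)$. Fix $\mathcal P_b$, $\beta\in\mathcal B$, $r>0$ and an integer $n\ge2^{14}/r$. Consider any algorithm, which may depend on all of these.*

*(a) If $nI_\beta(r)<1/16$, there is $v\in\mathcal V$ with $J_\beta(v)\le r$ such that, under the parameter $\beta+v$, we have $R(n)\ge nr/4$ with probability at least $1/8$.*

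*(b) If $\sigma\ge1$, $\delta\le1/21$ and $nI_\beta(r)<2^{-18}\log(1/\delta)$, the same holds with probability greater than $\delta$.*

By (1), the optimal policy for $\beta$ loses at most $r$ per round at every such neighbor $\beta+v$. So $nr$ is the exact order of the minimax regret over this neighborhood.

Sparsity enters these two theorems only through $|\Theta|$. They hold for any totally bounded subset $\mathcal B$ of the unit ball of a normed space. This includes general classes of reward functions, with $b$ an evaluation functional.

To compare the bounds, let $R_T^*(s,\delta)$ be the infimum of all $\rho$ for which some algorithm *that knows* $\mathcal P_b$ has $\mathbb P(R(T)>\rho)\le\delta$ for every parameter in $\mathcal B(s)$, with $\mathcal N(0,\sigma^2)$ errors. For $0\le\gamma<1$, define
$$\Gamma_\gamma=\sup_{\beta\in\mathcal B(s_0),\ r>0}\ r\,/\,I_\beta(r)^{1-\gamma}.$$
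Given $s_0$ and $\sigma$, this constant depends on the context distribution alone.

**Corollary 4.3.** *For every $\mathcal P_b$, the following bounds on Algorithm 1 hold with probability at least $1-\delta$.*

*(a) $R(T)\lesssim L\log T\,\{1+R^*_{\lceil T/L\rceil}(3s_0,1/10)\}$.*

*(b) If $\sigma\ge1$ and $\delta\le\min\{(dT)^{-s_0},1/21\}$, then $R(T)\lesssim\log T\,\{\log(1/\delta)+R_T^*(3s_0,\delta)\}$.*

*(c) $R(T)\lesssim\log T\,\{L+\Gamma_\gamma L^{1-\gamma}T^\gamma\}$.*

*Conversely, if $R_T^*(3s_0,1/10)\le MT^\gamma$ for all $T$, then $\Gamma_\gamma\lesssim1+M$.*

Thus, up to logarithms, regret $\mathrm{poly}(s_0,\log d)\,T^\gamma$ is achievable at all sparsities if and only if $\Gamma_\gamma\le\mathrm{poly}(s_0,\log d)$.

For the examples below, let $\bar b$ be the average of the $N$ contexts and $\Sigma=\mathbb E\,\bar b\bar b^\top$. We call $\Sigma$ *$\phi$-compatible at $S$* if $\phi^2\|v_S\|_1^2\le|S|\,v^\top\Sigma v$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. Let $\Sigma^*=\mathbb E_{\pi^*}bb^\top$ for an optimal policy $\pi^*$ of $\beta$.

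**Corollary 4.4.** *Suppose $\|b\|_\infty\le1$, and write $\Psi=\Psi_T(\beta,L)$.*

*(a) Few arms. If $\sigma=1$, then $\Psi\lesssim\sqrt{NLT}$.*

*(b) Compatibility. If $\Sigma$ is $\phi$-compatible at the support of every element of $\mathcal B$, then*
$$\Psi\lesssim s_0L/\phi^2+(s_0L\sigma^2T^2/\phi^2)^{1/3}.$$

*(c) Informative optimal arm. If $v^\top\Sigma^*v\ge\phi_*^2\|v\|_1^2/s_0$ for all $2s_0$-sparse $v$, then*
$$\Psi\lesssim s_0L/\phi_*^2+\sigma\sqrt{s_0LT}/\phi_*.$$
*If also the gap of the second-best arm is at most $x$ with probability at most $x/\Delta_*$ for all $x>0$, then $\Psi\lesssim(1+\sigma^2/\Delta_*)\,s_0L/\phi_*^2$.*

*(d) Changing catalog. Let $\sigma=1$, $\|\cdot\|=\|\cdot\|_1$ and $0<\alpha<1$. Suppose each coordinate vector $e_i$ is available independently with probability $i^{-\alpha}$. Then $\Psi\le C_\alpha L^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$. If $d\ge T$ and $T$ is large, then $R_T^*(3,1/10)\ge c_\alpha T^{1/(1+\alpha)}$.*

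At the noise level of Kim and Paik (2019) and constant $\phi$, part (b) gives regret $\tilde O(s_0^{2/3}\sqrt T+s_0^2)$. Part (c) needs no symmetry and does not involve $N$. In part (d), the number of available arms grows polynomially in $d$ and the smallest eigenvalue of $\Sigma$ vanishes as $d$ grows. Every exponent between $1/2$ and $1$ occurs there.

### 4.1 Sketch of proof for Theorem 4.1

Call a phase *valid* if its estimate and precision satisfy $J_\beta(2(\theta-\beta))\le r$. The following lemmas hold on an event $\mathcal G$ of probability at least $1-\delta$. The first says that screening finds the errors that matter.

**Lemma 4.5.** *In a valid phase, $J_\beta(128u)\ge r$ for $u\in U$, and $J_\beta(2u)\le3r/8$ for all other $u\in\Theta-\Theta$.*

The second says that exploration does as well as the best policy in (4).

**Lemma 4.6.** *In a valid phase, exploration lasts $n\le\min\{T,CL/I_\beta(r)\}$ rounds, and the gaps $g_\theta$ of the arms it pulls sum to at most $36rn$.*

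After exploration, the least-squares error cannot lie in $U$. Lemma 4.5 then halves the precision.

**Lemma 4.7.** *Every phase is valid.*

Lemma 3.1 converts gaps under $\theta$ into regret, and summing over at most $\log_2T$ phases gives the theorem. Complete proofs are in the Supplementary Material.

## 5 Computational lower bound

We now show that no Lasso-type method, nor any other efficient method, can replace Algorithm 1. Let $\sigma=1$ and $\|\cdot\|=\|\cdot\|_1$. Call a distribution *easy* if $\Gamma_{1/2}\le2^{12}s_0^2$. On easy distributions, Algorithm 1 has regret $\tilde O(s_0^{5/2}\sqrt T)$.

A *polynomial-time learner* receives $s_0$, $T$ and a circuit that samples from $\mathcal P_b$. It may randomize, and it runs in time polynomial in $T$ and the size of the circuit.

**Theorem 5.1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $a,\epsilon>0$. With $\mathcal N(0,1)$ errors, no polynomial-time learner guarantees*
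$$\mathbb E\,R(T)\le(s_0\log(dT))^a\,T^{\gamma-\epsilon}\quad\text{for all }\beta\in\mathcal B(s_0)$$
*in either of the following cases:*

*(a) $\gamma=1$, over all easy distributions;*

*(b) $\gamma=2/3$, over all easy distributions with $\lambda_{\min}(\Sigma)\ge1/16$.*

Both exponents are sharp. Regret $2T$ is trivial, and exploring before committing to the Lasso gives $T^{2/3}$ in case (b) (Hao et al., 2020).

The proof attaches one formula to each of many arms. Rounds that offer no choice reveal the value of an arm for free, unless its formula is satisfiable. A good learner must therefore pull the one arm with a satisfiable formula, and its choices give that formula away.

## 6 Concluding remarks

The local information determines the regret of a sparse linear bandit for every context distribution, and the contexts of unchosen arms let one algorithm attain it. Unless NP = RP, efficient algorithms need strictly stronger conditions.

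Our results have limits. The learner knows $s_0$ and $\sigma$, and the lower bound uses $3s_0$-sparse parameters. At fixed confidence the bounds differ by a factor of up to $L\log T$, so the exact power of $s_0$ for a given distribution remains open.

## References

- Ariu, Abe and Proutière (2022). Thresholded Lasso bandit. *ICML*.
- Arora, Babai, Stern and Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*.
- Cai and Low (2015). A framework for estimation of convex functions. *Statistica Sinica*.
- Chakraborty, Roy and Tewari (2023). Thompson sampling for high-dimensional sparse linear contextual bandits. *ICML*.
- Chen, Foster, Han, Qian, Rakhlin and Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Degenne, Shao and Koolen (2020). Structure adaptive algorithms for stochastic bandits. *ICML*.
- Foster, Golowich and Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
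- Foster, Kale and Karloff (2016). Online sparse linear regression. *COLT*.
- Foster and Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Graves and Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Hao, Lattimore and Qin (2022). Contextual information-directed sampling. *ICML*.
- Hao, Lattimore and Wang (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- Kim and Paik (2019). Doubly-robust Lasso bandit. *NeurIPS*.
- Lee, Hwang and Oh (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.
- Li, Ratliff, Nassif, Jamieson and Jain (2022). Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*.
- Mahaney (1982). Sparse complete sets for NP. *JCSS*.
- Oh, Iyengar and Zeevi (2021). Sparsity-agnostic Lasso bandit. *ICML*.
- Qin and Zhang (2026). Taming the monster every context. arXiv:2602.09456.
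- Tirinzoni, Pirotta, Restelli and Lazaric (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.
- Valiant and Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*
- Wagenmaker and Foster (2023). Instance-optimality in interactive decision making. *COLT*.
- Wagenmaker, Katz-Samuels and Jamieson (2021). Experimental design for regret minimization in linear bandits. *AISTATS*.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*

# Supplementary Material

## A Proof of Lemma 3.1

Put $u=\theta-\beta$. By (2), $|(b'-b)^\top u|\le\frac12\{e+g_\beta(b)+g_\beta(b')\}$ for all $b,b'\in A$. Also
$$g_\theta(b)=\max_{b'}\{g_\beta(b)-g_\beta(b')+(b'-b)^\top u\}.$$
Bounding every term from above gives $g_\theta(b)\le\frac32g_\beta(b)+\frac e2$. Choosing $b'$ with $g_\beta(b')=0$ gives $g_\theta(b)\ge\frac12g_\beta(b)-\frac e2$. This proves the first inequality in both orderings.

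By (2) and the first inequality,
$$(b-b')^\top v\le\tfrac12\{j_{\theta_2}(2v)+g_{\theta_2}(b)+g_{\theta_2}(b')\}\le\tfrac12j_{\theta_2}(2v)+e+g_{\theta_1}(b)+g_{\theta_1}(b').$$
Applying (2) at $\theta_1$ gives the second inequality. ∎

## B Proofs of Lemmas 4.5–4.7

**The event $\mathcal G$.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. The conditional means of $e^{-X_t}$ and $e^{X_t}$ are at most $e^{-\mu_t/2}$ and $e^{2\mu_t}$. By Ville's inequality, each side of
$$\tfrac12\sum_{t\le n}\mu_t-x\ \le\ \sum_{t\le n}X_t\ \le\ 2\sum_{t\le n}\mu_t+x\tag{5}$$
holds for all $n$ simultaneously with probability at least $1-e^{-x}$.

Fix $\tilde\beta\in\Theta$ with $\|\tilde\beta-\beta\|\le T^{-3}$. For $\theta'\in\Theta$, put $x_t=b(t)^\top(\theta'-\tilde\beta)$. Ville's inequality for $\exp\{\sum\eta(t)x_t/(2\sigma^2)-\sum x_t^2/(8\sigma^2)\}$ shows that, with probability at least $1-e^{-L}$,
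$$\sum_{t\le n}\eta(t)x_t\le\tfrac14\sum_{t\le n}x_t^2+2\sigma^2L\quad\text{for all }n.\tag{6}$$

Let $\mathcal G$ be the event that (6) holds for every $\theta'\in\Theta$ and that, in every phase, the following instances of (5) hold with $x=L$:

- both sides for $j_\theta(64u)/256$ during screening, for every $u\in\Theta-\Theta$;
- the left side for the value $Z_n\in[0,1]$ of the maximum in the exploration step;
- the right side for $j_\beta(2(\theta-\beta))/8$ over the whole phase.

Screening in the $k$-th phase takes at least $2^{k+4}$ rounds, so at most $\log_2T$ phases begin. Hence $\mathcal G$ fails with probability at most $\{|\Theta|+(2|\Theta|^2+2)\log_2T\}e^{-L}\le\delta$.

**Proof of Lemma 4.5.** By (5) and the length of screening,
$$\tfrac12J_\theta(64u)-r\le\hat J(u)\le2J_\theta(64u)+r.$$
If $u\in U$, then $J_\theta(64u)>3r/2$. Lemma 3.1 and validity give $J_\beta(128u)\ge2\{J_\theta(64u)-r\}\ge r$.

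If $u\notin U$, then $J_\theta(64u)\le10r$. Lemma 3.1 gives $J_\beta(32u)\le6r$, and (3) gives $J_\beta(2u)\le3r/8$. ∎

**Proof of Lemma 4.6.** Assume $U\neq\emptyset$, so that $I=I_\beta(r)$ is finite by Lemma 4.5. Let $b_k$ be the arm pulled in exploration round $k$, and put $Y_k=\sum_uw_uh(b_k^\top u)$. An arm with zero gap is always available, so
$$0\le Z_k=Y_k-\frac L{rk}\,g_\theta(b_k).\tag{7}$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, round $k$ multiplies $\sum_ue^{-H_u}$ by at most $e^{-Y_k/2}$. The sum starts at $|U|\le e^L$. After the last round it is at least $e^{-16L-1}$, because some $H_u$ was at most $16L$ before that round. Therefore $\sum_{k\le n}Y_k\le36L$. By (7),
$$\sum_{k\le n}g_\theta(b_k)\le\frac{rn}L\sum_{k\le n}Y_k\le36rn.$$

It remains to bound $n$ when $I>0$. Choose a policy $\pi$, feasible in (4), whose inner infimum is at least $I/2$. We have $h(128x)\le2^{14}h(x)$, so Lemma 4.5 gives $\mathbb E_\pi h(b^\top u)\ge\iota:=2^{-15}I$ for all $u\in U$. Lemma 3.1 gives $\mathbb E_\pi g_\theta(b)\le3r$.

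The weights are fixed before the contexts arrive, and the maximum $Z_k$ is at least the average of the objective under $\pi$. So the conditional mean of $Z_k$ is at least $\iota-3L/k$. This is at least $\iota/2$ once $k\ge6L/\iota$. By (5) and (7),
$$36L\ge\sum_{k\le n}Z_k\ge\frac\iota4\Big(n-\frac{6L}\iota\Big)-L.$$
Hence $n\le154L/\iota$. ∎

**Proof of Lemma 4.7.** The first phase is valid by (3). Suppose a valid phase is completed and returns $\theta^+$. Put $u=\theta^+-\tilde\beta$ and $x_t=b(t)^\top u$. Comparing the squared loss of $\theta^+$ with that of $\tilde\beta$, and using (6), gives
$$\sum x_t^2\le2\sum\eta(t)x_t+2\sum x_t\,b(t)^\top(\beta-\tilde\beta)\le\tfrac12\sum x_t^2+4\sigma^2L+4T^{-2}.$$
Since $\sigma\ge1/T$ and $L\ge1$, we get $\sum h(x_t)\le\sum x_t^2/\sigma^2\le16L$.

Exploration ended only when every element of $U$ had accumulated more than $16L$. Thus $u\notin U$. By Lemma 4.5 and the Lipschitz property,
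$$J_\beta(2(\theta^+-\beta))\le3r/8+4T^{-3}.$$
This is at most $r/2$, because a completed screening forces $r\ge256/T$. ∎

## C Proof of Theorem 4.1

Work on $\mathcal G$. Consider a phase, possibly cut short by the horizon, with $n_0$ screening rounds and $n$ exploration rounds. It is valid by Lemma 4.7. By Lemma 3.1, its regret is at most
$$2\sum g_\theta(b(t))+\sum j_\beta(2(\theta-\beta)),$$
where the sums run over its rounds.

Screening contributes nothing to the first sum, which is therefore at most $36rn$ by Lemma 4.6. The second sum is at most $2r(n_0+n)+8L$ by (5). Since $rn_0\le256L+8$, the regret of the phase is at most $C\{L+r\min(T,L/I_\beta(r))\}$. There are at most $\log_2T$ phases. ∎

## D Proof of Theorem 4.2

Put $\rho=nr/4$. If $R(n)\ge\rho$ has probability at least $1/8$ under $\beta$, take $v=0$. Assume otherwise.

Modify the algorithm as follows. At the first round in which its choice would bring the total gap $\sum g_\beta(b(t))$ to $\rho$ or more, it *switches* and pulls $\beta$-optimal arms from then on. Let $\mathbb Q_\theta$ be the law of the modified interaction under the parameter $\theta$.

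Let $\bar\pi(A)$ be the average over $t\le n$ of the $\mathbb Q_\beta$-law of $b(t)$ given $A(t)=A$. This is a policy with $\mathbb E_{\bar\pi}g_\beta(b)\le\rho/n\le r$. By (4), some $v\in\mathcal V$ has $J_\beta(v)\ge r$ and makes
$$D:=\mathbb E_{\mathbb Q_\beta}\sum_{t\le n}h(b(t)^\top v)=n\,\mathbb E_{\bar\pi}h(b^\top v)$$
smaller than $1/16$ in case (a), or smaller than $2^{-18}\log(1/\delta)$ in case (b). Shrinking $v$ does not increase $D$, so we may assume $J_\beta(v)=r$.

The values $j_\beta(v)$ in successive rounds are i.i.d. in $[0,512]$ with mean $r$. By Chebyshev's inequality, their sum is below $nr/2$ with probability at most $2048/(nr)\le1/8$. So with $\mathbb Q_\beta$-probability at least $3/4$, there is no switch and the sum is at least $2\rho$.

By (1), the pulled arms then have regret at least $\rho$ under $\beta+v$ or under $\beta-v$. Replacing $v$ by $-v$ if necessary, the event
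$$E=\Big\{\text{no switch, and }\sum_{t\le n}g_{\beta+v}(b(t))\ge\rho\Big\}$$
has $\mathbb Q_\beta(E)\ge3/8$. The two algorithms agree on $E$, so it suffices to bound $q=\mathbb Q_{\beta+v}(E)$ from below.

(a) Stop the interaction just before the reward of the first round $\tau$ with $|b(\tau)^\top v|>\sigma$. Then $\mathbb Q_\beta(\tau\le n)\le D$. By the chain rule, the Kullback–Leibler divergence from the stopped law under $\beta$ to that under $\beta+v$ is at most $D/2$. The event $E\cap\{\tau>n\}$ is determined by the stopped interaction. Pinsker's inequality gives $q\ge3/8-D-\sqrt{D/4}\ge1/8$.

(b) Since $|b^\top v|\le256$ and $\sigma\ge1$, we have $(b^\top v)^2/\sigma^2\le2^{16}h(b^\top v)$. Hence $\mathrm{KL}(\mathbb Q_\beta\|\mathbb Q_{\beta+v})\le2^{15}D\le\frac18\log(1/\delta)$. By data processing, this divergence is at least $\frac38\log(1/q)-\log2$. So
$$\log(1/q)\le\tfrac13\log(1/\delta)+\tfrac83\log2<\log(1/\delta).\qquad∎$$

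## E Proof of Corollary 4.3

Let $(\ell,\delta')$ be $(1,1/10)$, or be $(\log(1/\delta),\delta)$ under the conditions of Theorem 4.2(b). We claim that, for every horizon $T\ge1$,
$$\Psi_T(\beta,\ell)\lesssim1+R_T^*(3s_0,\delta').\tag{8}$$

Every neighbor $\beta+v$ lies in $257\,\mathcal B(3s_0)$. An algorithm for $\mathcal B(3s_0)$ can be run on this larger set by dividing rewards by $257$ and adding Gaussian noise to restore the variance. Its regret is multiplied by $257$.

Fix $r$ with $I_\beta(r)<\infty$, and put $n=\min\{T,\lfloor2^{-19}\ell/I_\beta(r)\rfloor\}$. Either $nr<2^{14}$, or Theorem 4.2 gives $257R_T^*(3s_0,\delta')\ge nr/4$. Since $r\min\{T,\ell/I_\beta(r)\}\le2^{19}(n+1)r$ and $r\le512$, (8) follows.

The three parts now follow from Theorem 4.1.

- For (a), use (8) and $\Psi_T(\beta,L)\le L\,\Psi_{\lceil T/L\rceil}(\beta,1)$.
- For (b), use (8) and $L\lesssim\log(1/\delta)$.
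- For (c), use $\min\{T,L/I\}\le T^\gamma(L/I)^{1-\gamma}$.

For the converse, (8) gives $r\min\{T,1/I_\beta(r)\}\lesssim(1+M)T^\gamma$ for all $T$. This excludes $I_\beta(r)=0$. When $I_\beta(r)$ is finite, taking $T=\lceil1/I_\beta(r)\rceil\le2/I_\beta(r)$ gives $r/I_\beta(r)^{1-\gamma}\lesssim1+M$. ∎

## F Proof of Corollary 4.4

The following criterion uses the inverse-gap weights of Foster and Rakhlin (2020).

**Lemma F.1.** *Let $\sigma=1$ and $K\ge1$. Suppose each $A$ has a subset $A_0$ of at most $K$ vectors such that, for all $v\in\mathcal V$,*
$$\mathbb E\max_{b\in A\setminus A_0}|b^\top v|\le r/8+\sqrt{K\,v^\top\Sigma^*v},$$
*where an empty maximum is $0$. Then $I_\beta(r)\ge2^{-24}r^2/K$.*

*Proof.* Let $\pi$ pull each $b\in A_0$ with probability $r/\{2K(r+g_\beta(b))\}$, and otherwise follow $\pi^*$. Then $\mathbb E_\pi g_\beta(b)\le r$. With $q=\mathbb E_\pi(b^\top v)^2$, we also have $v^\top\Sigma^*v\le2q$.

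The inequality $x-g\le r/4+x^2/(r+g)$ and (2) give
$$j_\beta(v)\le2\max_{b\in A\setminus A_0}|b^\top v|+\frac r2+2\sum_{b\in A_0}\frac{(b^\top v)^2}{r+g_\beta(b)}.$$
If $J_\beta(v)\ge r$, taking expectations yields $r/4\le2\sqrt{2Kq}+4Kq/r$. This forces $q\ge r^2/(256K)$. Finally, $h(x)\ge2^{-16}x^2$ for $|x|\le256$. ∎

**(a)** Take $A_0=A$ and $K=N$.

For (b) and (c), note that $|b^\top v|\le\|v\|_1$. Hence $J_\beta(v)\ge r$ implies $\|v\|_1\ge r/2$, and
$$h(b^\top v)\ge(b^\top v)^2/\max\{\sigma^2,\|v\|_1^2\}.\tag{9}$$

**(b)** For $v=\lambda(\theta-\theta')$, the support of $\theta$ or of $\theta'$ carries at least half of $\|v\|_1$. So $v^\top\Sigma v\ge\phi^2\|v\|_1^2/(4s_0)$. By Jensen's inequality, the same bound holds for the Gram matrix of the uniform policy.

Pull a uniform arm with probability $r/512$, and otherwise follow $\pi^*$. This policy is feasible in (4). By (9), $r/I_\beta(r)\lesssim(s_0/\phi^2)(1+\sigma^2/r^2)$. The claim follows from $\min\{Tr,X/r^2\}\le(XT^2)^{1/3}$.

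**(c)** Use $\pi^*$ itself. If every $v$ in (4) has $\|v\|_1\ge x$, then (9) gives
$$r/I_\beta(r)\le(s_0/\phi_*^2)(512+r\sigma^2/x^2).$$
Taking $x=r/2$ proves the first bound. By (2), $j_\beta(v)=0$ whenever the second-best gap exceeds $2\|v\|_1$. Under the margin condition we therefore have $J_\beta(v)\le4\|v\|_1^2/\Delta_*$, and may take $x^2=r\Delta_*/4$.

**(d)** Fix $r\le512$ and put $k=\lceil(2^{12}/r)^{1/\alpha}\rceil$ and $K=2k^{1-\alpha}/(1-\alpha)+\log(2^{12}/r)$. Let $A_0$ consist of the available $e_i$ with $i\le k$ if there are at most $K$ of them, and be empty otherwise. By (5), the second case has probability at most $r/2^{12}$. Thus
$$\mathbb E\max_{b\in A\setminus A_0}|b^\top v|\le\|v\|_1(k^{-\alpha}+r/2^{12})\le r/8.$$
Since $K\le C_\alpha r^{1-1/\alpha}$, Lemma F.1 gives $I_\beta(r)\ge c_\alpha r^{1+1/\alpha}$. This proves the upper bound.

For the lower bound, take $s_0=1$, $\beta=e_1/2$, $r=T^{-\alpha/(1+\alpha)}$ and $k=\lfloor(2r)^{-1/\alpha}\rfloor\le d$. For $2\le i\le k$ we have $J_\beta(e_i)=i^{-\alpha}/2\ge r$. A feasible policy pulls these arms with total probability at most $2r$. So $I_\beta(r)\le2r/(k-1)\le C_\alpha/T$, and (8) applies. ∎

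## G Proof of Theorem 5.1

We use two published results.

- **Gap exact cover** (Arora et al., 1997). For every $c>1$, a polynomial-time map sends a Boolean formula to a set system and an integer $\kappa\ge1$. If the formula is satisfiable, some $\kappa$ sets partition the ground set. Otherwise every cover uses at least $c\kappa$ sets.
- **Unique solutions** (Valiant and Vazirani, 1986). If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one, then NP = RP.

Take $c=9$. For formulas of length at most $n$, let $k\ge n$ be a polynomial bound on $\kappa$ and on the numbers of elements and sets. Replace each system by $\lceil k/\kappa\rceil$ disjoint copies. It now has at most $k^2$ elements and $k^2$ sets. In the satisfiable case it has a partition into at most $2k$ sets, and otherwise every cover needs at least $9k$ sets. Put
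$$s_0=2k+2,\qquad T=s_0^{\lceil(a+2)/\epsilon\rceil},\qquad N=2nT.$$

**The distribution.** Suppose we are given $N$ formulas, exactly one of which is satisfiable. Call its index $i^*$. Use a coordinate $0$, a coordinate $i$ for each formula, and a coordinate $(i,S)$ for each set $S$ in the $i$-th system. For each element $x$ of that system, define the linear form
$$\rho_{i,x}(v)=\sum_{S\ni x}v_{i,S}-v_i.$$
There are three types of round.

- **Type I**, with probability $1/4$. All arms equal the vector $b$ defined by $b^\top v=k^{-2}\sum_{i,x}\zeta_{i,x}\rho_{i,x}(v)$, where the $\zeta_{i,x}$ are independent random signs.
- **Type II**, with probability $1/2$. The arms are $e_1,\dots,e_N$.
- **Type III**, with probability $1/4$. Half of the arms equal $e_0$. The others equal one vector $\xi$ with $\xi_0=0$ and independent random signs elsewhere.

In case (a), Type III rounds are replaced by Type I rounds. All contexts have $\|b\|_\infty\le1$, and a sampling circuit can be built in polynomial time. In case (b), $\mathbb E\,\bar b\bar b^\top$ in a Type III round is a quarter of the identity, so $\lambda_{\min}(\Sigma)\ge1/16$.

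**The distribution is easy.** Let $v\in\mathcal V$ and $i\ne i^*$. Since $2s_0<9k$, the sets with $v_{i,S}\ne0$ miss some element $x$. Then $|\rho_{i,x}(v)|=|v_i|$. Type I rounds offer no choice, so for every $\beta$,
$$v^\top\Sigma^*v\ge\frac1{4k^4}\sum_{i,x}\rho_{i,x}(v)^2\ge\frac1{4k^4}\max_{i\ne i^*}v_i^2.$$
Apply Lemma F.1 with $K=4k^4$. Take $A_0=\{e_{i^*}\}$ in Type II rounds and $A_0=A$ otherwise, where $A$ has at most two distinct vectors. It follows that $\Gamma_{1/2}\le2^{12}\sqrt K\le2^{12}s_0^2$.

**A good learner pulls $e_{i^*}$.** Suppose a polynomial-time learner has expected regret at most $B=(s_0\log(dT))^aT^{\gamma-\epsilon}$. Since $\log(dT)=O(\log s_0)$, our choice of $T$ gives $B=o(T^\gamma/s_0)$ as $n\to\infty$.

Let $\mathcal C$ be a partition of system $i^*$ into at most $2k$ sets. With $\Delta=T^{\gamma-1}/(2s_0)$, define
$$\beta^0=\tfrac12e_0,\qquad\beta^1=\beta^0+\Delta\Big(e_{i^*}+\sum_{S\in\mathcal C}e_{i^*,S}\Big).$$
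Both belong to $\mathcal B(s_0)$, and every form $\rho_{i,x}$ vanishes on both. They therefore give the same mean to all arms except $e_{i^*}$ and $\xi$.

Stop the interaction just before the reward of the first pull of $e_{i^*}$. In case (a), the stopped laws under $\beta^0$ and $\beta^1$ coincide. In case (b), each pull of $\xi$ costs $1/2$ under $\beta^0$, so the expected number of such pulls is at most $2B$. Each contributes at most $(s_0\Delta)^2/2=T^{-2/3}/8$ to the Kullback–Leibler divergence, which is thus $o(1)$.

Suppose that under $\beta^0$ the learner never pulls $e_{i^*}$ with probability above $1/2$. Then under $\beta^1$, with probability at least $1/3$ for large $n$, it never pulls $e_{i^*}$ and at least $T/4$ rounds have Type II. Its expected regret is then at least $\Delta T/12=T^\gamma/(24s_0)>B$, a contradiction. So under $\beta^0$ it pulls $e_{i^*}$ with probability at least $1/2$.

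**Pruning.** The interaction under $\beta^0$ can be simulated without knowing $i^*$. The learner reads only polynomially many bits of each reward, so the Gaussian errors can be sampled with exponentially small error. Run $n$ independent simulations and keep the indices pulled in Type II rounds. At most $nT=N/2$ indices remain, and $i^*$ is among them with probability $1-O(2^{-n})$.

Now let $F$ be a formula of length at most $n$ with exactly one satisfying assignment. Maintain a list of at most $N/2$ assignments to the first $l$ variables that contains the correct one, starting from $l=0$. Extend each entry in both ways, restrict $F$ accordingly, and pad to $N$ formulas with unsatisfiable ones. Exactly one of these formulas is satisfiable, so pruning gives a list for $l+1$.

After at most $n$ steps, the list contains the satisfying assignment with probability $1-O(n2^{-n})$, and every entry can be checked directly. Hence NP = RP, contrary to assumption. ∎
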